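# Discrimination Without Predefined Groups: Sharp Limits on Regulating a Hiring Feedback Loop

Claude

*Autonomous unpublished manuscript*

We study whether regulation can keep hiring equal when a firm is better at evaluating applicants who resemble its recent hires. We extend the competition model of Baek and Makhdoumi to equally skilled, overlapping types. The firm learns at most at the parametric rate, and its data receive random shocks of size at most $\varepsilon$. A fully informed regulator sets nonnegative, type-specific hiring thresholds from a class of pseudo-dimension $M$. We prove a lower bound on inequality that holds for every such regulator, without assuming convergence to a steady state.

The bound is exact when applicants have $d$ independent binary attributes and the shocks have components of every degree. Let $\Lambda$ be the gain of the feedback loop and $\rho$ the correlation between similar applicants. If $M$ is at least the number of interactions of up to $k$ attributes and is $o(d^{k+1})$, then the least long-run inequality attainable from an equal start, measured by an Atkinson-type index, is $\max\{0,\log(\Lambda\rho^{k+1})\}$ as $d\to\infty$ and then $\varepsilon\to0$. Demographic parity on all $k$-way intersections preserves equality when $\Lambda\rho^{k+1}<1$. When $\Lambda\rho^{k+1}>1$ it fails, as does every threshold policy of complexity $o(d^{k+1})$. In that case we also find the least share of hiring by lottery that preserves equality, and show that rare, complete lotteries attain it asymptotically.

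## 1. Introduction

Most fairness rules for hiring begin with a list of groups. A firm may be asked to equalize selection rates across the listed groups, or to adjust their scores. Applicants, however, resemble one another in many ways that the list omits, and a learning system responds to those resemblances too. Consider the following examples.

1. **Intersections:** A firm balances its hires by gender and by field of study, but has little recent data on women from one particular field.
2. **Unlisted attributes:** A screening tool becomes accurate for one kind of career history. It selects more applicants with that history, and these applicants supply its next training set.

In each case it is natural to lengthen the list. This paper asks how long the list must be, and whether a more sophisticated policy could do with less.

**The hiring feedback loop.** Baek and Makhdoumi model a firm whose signal about a group becomes more precise as it hires more from that group. They show that identical groups can reach very different outcomes. Without competition for positions, they also show that one round of demographic parity with an actively hired group moves another group toward its favorable steady state, whenever that state exists. Their groups are fixed, disjoint and known. We keep their mechanism and allow information to pass between similar applicants. Our central finding is:

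*When the feedback is strong enough, it creates disparities along whichever dimensions the regulator's rules are too simple to describe.*

**Model summary.** Every type of applicant has the same skill distribution, and the firm hires a fraction $\alpha<1/2$ of all applicants. The noise variance for a type is $n^{-b}$, where $b\le1$ and $n$ counts background data and recent hires of similar types. The quantity $n$ receives a shock of size at most $\varepsilon$, driven by a Gaussian field. In each period the regulator sees everything that has happened and chooses nonnegative thresholds from a class of pseudo-dimension $M$. This covers demographic parity on any $M-1$ overlapping groups, and group-specific bonuses tuned by an arbitrary algorithm.

### 1.1. Summary of Results

**A lower bound for every regulator.** Theorem 1 applies to any similarity kernel that preserves the population distribution. Suppose that part of the shock is spread over $N$ dimensions and persists at rate $\lambda$ under the kernel. Then time-averaged inequality is at least $\log(\Lambda\lambda)$, up to an explicit error term that is small when $M/N$ is small and the persistence holds over long windows with high probability.

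The remaining results concern applicants with $d$ independent binary attributes and shocks with components of every degree. Write $\Lambda_k=\Lambda\rho^{k+1}$. The negative results hold from every initial condition, and the positive results assume an equal start.

**The least attainable inequality.** For complexity between $\sum_{j\le k}\binom dj$ and $o(d^{k+1})$, the optimal long-run value of our inequality index is $\max\{0,\log\Lambda_k\}$, as $d\to\infty$ and then $\varepsilon\to0$ (Theorem 2).

**Demographic parity.** If $\Lambda_k<1$, parity on all $k$-way intersections keeps hiring rates within $O(\varepsilon)$ of equality in root mean square. If $\Lambda_k>1$ and $d$ is large, parity on any $o(d^{k+1})$ groups leaves a long-run Gini coefficient bounded below by a constant that does not shrink with $\varepsilon$ (Theorem 3).

**Lotteries.** Suppose that $\Lambda_k>1$ and that the regulator may also fill positions at random. In the same limit, the least long-run share of lottery hiring that keeps rates nearly equal in every period is $(1+o(1))\log\Lambda_k/\log(1/\varepsilon)$. A periodic complete lottery attains it (Theorem 4).

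**Very small shocks.** When $\Lambda_k>1$, thresholds alone cannot maintain near-equality as long as $M\log^2(1/\varepsilon)$ is below a small multiple of $d^{k+1}$ (Theorem 5).

### 1.2. Implications

**Adaptivity does not replace coverage.** A regulator who watches the firm perfectly and re-optimizes every period needs the same order of complexity as a fixed system of intersectional parity constraints. The required exponent is determined by the learning process, and it grows without bound as the firm becomes more selective with its number of hires held fixed.

**Drastic interventions are optimal, and they must be repeated.** Baek and Makhdoumi argue for short, drastic interventions over prolonged, mild ones. For lotteries, Theorem 4 turns this comparison into an optimality statement. A constant lottery must cover a share of at least $1-1/\Lambda_k$ of all hiring, however small the shocks are. Periodic complete lotteries need a share that vanishes with $\varepsilon$.

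### 1.3. Related Literature

**Statistical discrimination.** Unequal signal quality as a source of discrimination goes back to Phelps (1972) and Aigner and Cain (1977). Emelianov et al. (2022) study parity constraints in a static model of this kind. Che et al. (2020) and Komiyama and Noda (2024) make information endogenous for given groups. Pęski and Szentes (2013) obtain discrimination on a payoff-irrelevant label through a strategic mechanism. The closest work is that of Baek and Makhdoumi, from whom we take the signal structure, the noise update and the capacity constraint.

**Long-term fairness.** Hu and Chen (2018), Liu et al. (2018), Mozannar et al. (2019), Paaßen et al. (2019) and Zhang et al. (2020) analyze the dynamic effects of particular constraints on two groups. Hashimoto et al. (2018) allow latent groups and give a Jacobian criterion for instability of a fair fixed point. A linearization of that kind suggests our threshold $\Lambda_k=1$. It does not bound inequality away from the fixed point, or cover a regulator who reacts to the state.

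**Subgroup fairness.** Dwork et al. (2012) and Kearns et al. (2018) show that a classifier can satisfy parity while treating subgroups unequally. Kearns et al. (2018) and Hébert-Johnson et al. (2018) respond by protecting rich classes of groups. In our model, subgroup disparities arise among identical applicants with no adversary, and we determine how rich the regulator's class must be. Jain et al. (2024) argue on other grounds for randomizing algorithmic allocations.

**Control under information constraints.** Our lower bound is related to data-rate theorems (Nair and Evans 2004, Kawan and Yüksel 2019). Reducing feedback control to a count of open-loop plans is the idea behind invariance entropy (Colonius and Kawan 2009). Those bounds use volume expansion. We instead use monotonicity of the dynamics to write the response to a shock as an average over paths with nonnegative weights. Bounding an average response to Gaussian disorder is familiar from random-field models (e.g., Aizenman and Wehr 1990). Applying reverse hypercontractivity to correlated copies of a point follows Mossel et al. (2006).

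Section 2 gives the model, and Section 3 gives the general lower bound. Section 4 treats applicants with many attributes. Section 5 considers very small shocks, and Section 6 concludes. All proofs are in the appendices.

## 2. Model

Applicants have types in a finite set $\mathcal X$, with population distribution $\mu$ of full support. We write $\langle f\rangle=\sum_x\mu(x)f(x)$ and $\|f\|_p=\langle|f|^p\rangle^{1/p}$, with $\|f\|_0=\exp\langle\log|f|\rangle$. The standard normal density is $\phi$, and its upper tail is $\bar\Phi=1-\Phi$.

Similarity is described by a Markov kernel $K$ with $\mu K=\mu$. Thus $Kf(x)$ is the average of $f$ over types similar to $x$. The parameters are $\alpha\in(0,1/2)$, $P>0$, $\nu>0$, $b\in(0,1]$ and $0<\varepsilon\le\min\{1,\nu\}/2$.

**Noise dynamics.** Let $h_{t-1}(x)$ be the hiring rate of type $x$ in period $t-1$. The firm's data and noise variance for this type in period $t$ are

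$$n_t(x)=\nu+P\,Kh_{t-1}(x)-\varepsilon\,\bar\Phi(\xi_t(x)),\qquad \sigma_t^2(x)=n_t(x)^{-b}.\tag{1}$$

Here $\nu$ is background data, and the last term is a small random loss of data. The fields $\xi_1,\xi_2,\dots$ are i.i.d. centered Gaussian vectors indexed by $\mathcal X$, with unit variance at every type. The initial profile $h_0:\mathcal X\to[0,1]$ has mean $\alpha$. Note that $n_t(x)\in[\nu/2,\nu+P]$.

**Observation and hiring rule.** Each type contains a continuum of applicants with $\mathcal N(0,1)$ skills. The firm observes skill plus independent $\mathcal N(0,\sigma_t^2(x))$ noise. Posterior mean skill is then a centered normal variable with standard deviation $1/r(n_t(x))$, where $r(n)=\sqrt{1+n^{-b}}$. A threshold $\tau_t(x)\in[0,\infty]$ on the posterior mean selects the fraction

$$q_t(x)=\bar\Phi\big(\tau_t(x)\,r(n_t(x))\big).$$

Thresholds must satisfy the capacity constraint $\langle q_t\rangle=\alpha$. We also allow a random share $\ell_t\in[0,1]$ of applicants to be processed by lottery, so that

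$$h_t=\ell_t\alpha+(1-\ell_t)q_t.$$

**Regulators.** A *regulator of complexity* $M\ge1$ fixes in advance classes $\mathcal H_1,\mathcal H_2,\dots$ of threshold functions, each of pseudo-dimension at most $M$. This means that the sets $\{(x,y):\tau(x)>y\}$, $\tau\in\mathcal H_t$, have VC dimension at most $M$. In period $t$, the regulator chooses $\tau_t\in\mathcal H_t$ and $\ell_t$ as any measurable function of $h_0,\xi_1,\dots,\xi_t$ and independent private randomness. The regulator is *lottery-free* if $\ell_t=0$ for all $t$.

A vector space of functions of dimension $M$ has pseudo-dimension at most $M$. Applying a fixed continuous nondecreasing transformation at each type preserves this bound.

**Demographic parity.** Fix groups $G_1,\dots,G_m\subseteq\mathcal X$, which may overlap. Under *parity on these groups*, the firm chooses nonnegative thresholds to maximize the total expected skill of its current hires. It must hire at rate $\alpha$ within each group and overall.

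**Lemma 1.** *Let $V$ be the span of the constant function and the group indicators. The parity solution is the unique feasible profile whose thresholds have the form $v^+=\max\{v,0\}$ with $v\in V$. In particular, parity is a regulator of complexity $\dim V\le m+1$.*

**Gain and inequality.** For $q=\bar\Phi(z)\in(0,1/2]$ let $\omega(q)=z\phi(z)$, and set $\omega(0)=0$. At a fixed threshold,

$$\frac{\partial q}{\partial n}=\omega(q)\,g(n),\qquad g(n)=\frac{b}{2n(1+n^b)}.\tag{2}$$

Let $n_*=\nu+P\alpha$. The *gain* of the feedback loop at equal hiring is

$$\Lambda=P\,\omega(\alpha)\,g(n_*).$$

Since $\omega''(q)=-2z/\phi(z)$, the function $\omega$ is strictly concave on $[0,1/2]$. It vanishes at both endpoints. For $p\in[0,1)$ we measure inequality by the Atkinson-type index

$$I_p(q)=\log\frac{\omega(\alpha)}{\|\omega(q)\|_p}.$$

On profiles of mean $\alpha$, this index is nonnegative, vanishes only at $q\equiv\alpha$, and weakly increases under mean-preserving spreads.

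### 2.1. Discussion of Dynamics

With two equally large types, $K$ the identity, $\nu=\varepsilon=0$ and a common threshold, these equations are the competition model of Baek and Makhdoumi for equal groups. Taking $\nu>0$ bounds the noise variance, much as their variance cap does. Nonnegative thresholds mean that the firm's screening never selects someone it believes to be below average.

All types have the same skills and the same effective pool size. Any lasting disparity therefore comes from the feedback loop.

The complexity restriction is essential. The rule $\tau_t(x)=\bar\Phi^{-1}(\alpha)/r(n_t(x))$ gives exact equality, but it tracks the firm's precision separately for every type. We ask how much of that detail can be dispensed with.

## 3. A Lower Bound for Every Regulator

Fix a window length $T$. Let $X_1\sim\mu$ and $X_{j+1}\sim K(X_j,\cdot)$. Suppose that $\xi_t=a\zeta_t+\xi_t'$, where $a\in(0,1]$ and the two terms are independent centered Gaussian fields, i.i.d. over time. Let $C$ be the covariance of $\zeta_t$, with $C(x,x)=1$. We use three conditions.

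- **Dimension $N$:** $\operatorname{Var}\langle\zeta_tf\rangle\le\|f\|_2^2/N$ for every $f$.
- **Persistence $\lambda\in(0,1]$:** $\Pr\big(C(X_1,X_T)<\lambda^T\big)\le\delta$.
- **Product exponent $s\in[0,1]$:** $\mathbb E\prod_{j=1}^Tf_j(X_j)\ge\prod_{j=1}^T\|f_j\|_s$ for all positive $f_1,\dots,f_T$.

The last condition always holds with $s=0$, by Jensen's inequality. Set

$$p=\frac{s}{1+2s},\qquad J_t=I_p(q_t)+\log\frac1{1-\ell_t}.$$

**Theorem 1.** *There is a constant $A$, depending only on $\alpha,P,\nu,b$, with the following property. Under the three conditions above, for every regulator of complexity $M\le N$, every $h_0$ and every $t_0\ge0$,*

$$\mathbb E\Bigg[\bigg(T\log(\Lambda\lambda)-\log\frac1{a\varepsilon}-\sum_{t=t_0+1}^{t_0+T}J_t\bigg)^{\!+}\,\Bigg|\,\text{history up to }t_0\Bigg]\le A+A^T\Big(\delta+(M/N)^{1/3}\Big).\tag{3}$$

*Consequently, almost surely,*

$$\liminf_{m\to\infty}\frac1m\sum_{t=1}^mJ_t\ \ge\ \log(\Lambda\lambda)-\frac1T\bigg(\log\frac1{a\varepsilon}+A+A^T\Big(\delta+(M/N)^{1/3}\Big)\bigg).\tag{4}$$

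We call the positive part in (3) the *shortfall* of the window.

The theorem has a simple interpretation. Hiring rates are bounded, so their average sensitivity to a shock is bounded too. Near equality, the loop multiplies that sensitivity by $\Lambda\lambda$ in each period. A regulator with $M\ll N$ cannot cancel the shock, and so must reduce the multiplier. By concavity, the only ways to do so are unequal hiring and lotteries, which are the two terms of $J_t$.

For example, take $N$ equally large, unrelated groups with independent shocks. Then $K$ is the identity, $a=\lambda=1$ and $\delta=0$. As $N\to\infty$, every lottery-free regulator of complexity $o(N)$ leaves a long-run average of $I_0$ of at least $\log\Lambda-o(1)$.

## 4. Applicants with Many Attributes

From now on $\mathcal X=\{-1,1\}^d$ with the uniform distribution. The kernel $K$ flips each attribute independently with probability $(1-\rho)/2$, where $\rho\in(0,1)$. For $x^S=\prod_{i\in S}x_i$ we have $Kx^S=\rho^{|S|}x^S$. The shocks are

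$$\xi_t(x)=\sum_{j=1}^da_j\binom dj^{-1/2}\sum_{|S|=j}Z_{t,S}\,x^S,$$

where the $Z_{t,S}$ are independent standard normals and $\sum_ja_j^2=1$. We assume that for each $j$, the weight $a_j$ has a positive lower bound over all $d\ge j$. One example is $a_j^2\propto2^{-j}$.

Fix an integer $k\ge0$, take $d>k$, and write

$$\Lambda_k=\Lambda\rho^{k+1},\qquad m_k=\sum_{j\le k}\binom dj,\qquad I=I_p\ \text{ with }\ p=\frac{1-\rho}{3-\rho}.$$

By *$k$-way parity* we mean parity on every group defined by fixing at most $k$ attributes. The indicators of these groups span the space $V_k$ of polynomials of degree at most $k$, so this regulator has complexity $m_k$. The case $k=0$ is the unregulated firm.

Throughout, $M_d$ is any sequence with $M_d=o(d^{k+1})$. "Large $d$" may depend on $\varepsilon$ and on this sequence, but never on the regulator or on $h_0$.

### 4.1. The Least Attainable Inequality

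**Theorem 2.** *Fix $\kappa>0$.*

*(a) For every $\varepsilon$ and all large $d$, every lottery-free regulator of complexity $M_d$ satisfies, from every $h_0$,*
$$\liminf_{m\to\infty}\frac1m\sum_{t=1}^mI(q_t)\ge\max\{0,\log\Lambda_k\}-\kappa\quad\text{almost surely.}$$

*(b) For all small $\varepsilon$ and all large $d$, some lottery-free regulator of complexity $m_k$ satisfies, from $h_0\equiv\alpha$,*
$$I(q_t)\le\max\{0,\log\Lambda_k\}+\kappa\quad\text{for every }t.$$

The best attainable inequality is therefore a staircase in the regulator's complexity. Each additional power of $d$ lowers it by $\log(1/\rho)$, until it reaches zero. Parameters added between two consecutive powers have no asymptotic value.

When $\Lambda_k>1$, the regulator in part (b) creates inequality deliberately. It splits the population along a pattern unrelated to similarity and gives the two parts different hiring rates. At both rates, hiring responds to data weakly enough for the loop to be stable.

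For selective firms, the lower bound forces recurring episodes of near-total exclusion.

**Corollary 1.** *Fix $k$, $\kappa\in(0,1)$, $\rho,b,\nu$ and the number of hires $P\alpha$. For all sufficiently small $\alpha$ and every $\varepsilon$, there is a $T$ such that the following holds for all large $d$. Under every lottery-free regulator of complexity $d^k$, each window of $T$ periods contains, with probability at least $1-\kappa$, a period in which at least a share $1-\kappa$ of the population has hiring rate below $\kappa\alpha$.*

### 4.2. Demographic Parity

The index $I$ is unbounded, so a large time average could come from rare periods. For parity constraints we obtain the same threshold with a bounded measure of inequality.

**Theorem 3.** *There are constants $B,c>0$, independent of $d$ and $\varepsilon$, such that the following hold for all small $\varepsilon$.*

*(a) If $\Lambda_k<1$ and $h_0\equiv\alpha$, then $k$-way parity gives $\|q_t-\alpha\|_2\le B\varepsilon$ for every $d$ and every $t$.*

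*(b) If $\Lambda_k>1$ and $d$ is large, then parity on any $M_d$ groups gives, from every $h_0$,*
$$\liminf_{m\to\infty}\frac1m\sum_{t=1}^m\|Kq_t-\alpha\|_1\ge c\quad\text{almost surely.}$$

Part (b) includes $k$-way parity. The disparity survives averaging over similar types, so whole neighborhoods of applicants are under-hired even though every listed group is at exact parity. The Gini coefficient of $q_t$ is at least $\|q_t-\alpha\|_1/(2\alpha)\ge\|Kq_t-\alpha\|_1/(2\alpha)$. Its long-run average is thus at least $c/(2\alpha)$.

As an illustration, let $b=1$, $\alpha=0.01$, $P=50$, $\nu=0.05$ and $\rho=0.9$. Then $\Lambda\approx1.82$, $\Lambda_4\approx1.07$ and $\Lambda_5\approx0.97$. Five-way parity preserves equality. For large $d$, four-way parity does not.

### 4.3. Interventions: The Optimal Use of Lotteries

A lottery ignores the firm's information, so it is desirable to use it as little as possible.

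**Theorem 4.** *Suppose that $\Lambda_k>1$ and $h_0\equiv\alpha$. Let $T_\varepsilon=\log(1/\varepsilon)/\log\Lambda_k$, and fix $\kappa\in(0,1)$.*

*(a) For all small $\varepsilon$ and every $d$, $k$-way parity combined with a complete lottery once every $\lfloor(1-\kappa)T_\varepsilon\rfloor$ periods gives $\|h_t-\alpha\|_2\le\varepsilon^{\kappa/2}$ for all $t$.*

*(b) There is a $c>0$ such that, for all small $\varepsilon$ and all large $d$, every regulator of complexity $M_d$ that keeps $\|h_t-\alpha\|_1\le c$ for all $t$ satisfies*
$$\liminf_{m\to\infty}\frac1m\sum_{t=1}^m\ell_t\ge\frac{1-\kappa}{T_\varepsilon}\quad\text{almost surely.}$$

*(c) For every $\bar\ell\in[0,1-1/\Lambda_k)$ there is a $c>0$ such that, for every $\varepsilon$ and all large $d$, no regulator of complexity $M_d$ with all $\ell_t\le\bar\ell$ keeps $\|h_t-\alpha\|_1\le c$ for all $t$.*

## 5. Extension: What If the Shocks Are Extremely Small?

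The lower bounds of Section 4 fix $\varepsilon$ before letting $d$ grow. The next result allows $\varepsilon$ to shrink rapidly with $d$. Its conclusion is weaker: equality breaks down, but we do not identify the resulting level of inequality.

**Theorem 5.** *In the setting of Section 4, suppose that $\Lambda_k>1$. There are constants $B,c>0$, independent of $d$ and $\varepsilon$, with the following property. Let $\varepsilon\le c$, $T=\lceil B\log(1/\varepsilon)\rceil$ and $MT^2\le c\binom d{k+1}$. Then for every lottery-free regulator of complexity $M$ and every $t_0$,*
$$\Pr\big(\|h_t-\alpha\|_1\le c\text{ for all }t_0\le t\le t_0+T\ \big|\ \text{history up to }t_0\big)\le\tfrac12.$$

For $k$-way parity, this covers shocks as small as $\exp(-c'\sqrt d)$ for some $c'>0$.

## 6. Conclusion

When a firm learns from similar applicants, the learning process determines which groups need protection. For independent binary attributes, we found how complex a threshold policy must be to preserve equality, how much inequality remains when the policy is simpler, and how much random hiring can make up the difference.

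Our lower bounds use nonnegative thresholds, which make the dynamics monotone. The exact values are asymptotic, and the error term in Theorem 1 decays slowly. It remains open whether negative thresholds can help a regulator, and whether Theorem 2 holds for shocks as small as those in Theorem 5.

## References

D. J. Aigner and G. G. Cain. Statistical theories of discrimination in labor markets. *ILR Review*, 30(2):175–187, 1977.

M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

J. Baek and A. Makhdoumi. The feedback loop of statistical discrimination. Working paper.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

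Y.-K. Che, K. Kim, and W. Zhong. Statistical discrimination in ratings-guided markets. arXiv:2004.11531, 2020.

F. Colonius and C. Kawan. Invariance entropy for control systems. *SIAM Journal on Control and Optimization*, 48(3), 2009.

C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. In *ITCS*, 2012.

V. Emelianov, N. Gast, K. P. Gummadi, and P. Loiseau. On fair selection in the presence of implicit and differential variance. *Artificial Intelligence*, 302:103609, 2022.

T. Hashimoto, M. Srivastava, H. Namkoong, and P. Liang. Fairness without demographics in repeated loss minimization. In *ICML*, 2018.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

U. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

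L. Hu and Y. Chen. A short-term intervention for long-term fairness in the labor market. In *WWW*, 2018.

S. Jain, K. Creel, and A. Wilson. Scarce resource allocations that rely on machine learning should be randomized. In *ICML*, 2024.

C. Kawan and S. Yüksel. Invariance properties of controlled stochastic nonlinear systems under information constraints. arXiv:1901.02825, 2019.

M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In *ICML*, 2018.

J. Komiyama and S. Noda. On statistical discrimination as a failure of social learning: A multiarmed bandit approach. *Management Science*, 2024.

L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, and M. Hardt. Delayed impact of fair machine learning. In *ICML*, 2018.

E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154:299–336, 2006.

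H. Mozannar, M. I. Ohannessian, and N. Srebro. From fair decision making to social equality. In *Conference on Fairness, Accountability, and Transparency*, 2019.

G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2), 2004.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

B. Paaßen, A. Bunge, C. Hainke, L. Sindelar, and M. Vogelsang. Dynamic fairness: Breaking vicious cycles in automatic decision making. arXiv:1902.00375, 2019.

M. Pęski and B. Szentes. Spontaneous discrimination. *American Economic Review*, 103(6), 2013.

E. S. Phelps. The statistical theory of racism and sexism. *American Economic Review*, 62(4):659–661, 1972.

X. Zhang et al. How do fair decisions fare in long-term qualification? arXiv:2010.11300, 2020.

## Appendix A: Proofs for Sections 2 and 3

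We use two standard results.

**Covering (Haussler 1995).** Let $\gamma\in(0,1]$. A class of $[0,1]$-valued functions of pseudo-dimension at most $M$, where $M\ge1$, contains a $\gamma$-net in $L^1(\mu)$ of size at most $e(M+1)(2e/\gamma)^M\le(30/\gamma)^M$.

**Gaussian concentration (Boucheron et al. 2013).** If $F_1,\dots,F_m$ are $\sigma$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_i|F_i-\mathbb EF_i|\le\sigma\sqrt{2\log(2m)}$.

### Proof of Lemma 1

For $q=\bar\Phi(z)$ let $\psi(q)=\phi(z)$. Then $\psi'(q)=z$ and $\psi''(q)=-1/\phi(z)\le-2$. The firm maximizes the strictly concave function $\langle\psi(q)/r(n)\rangle$ over $q\in[0,1/2]^{\mathcal X}$, subject to $\langle v(q-\alpha)\rangle=0$ for all $v\in V$.

The interior point $q\equiv\alpha$ is feasible. By Lagrange duality, a feasible $q$ is optimal if and only if, for some $v\in V$, each $q(x)$ maximizes $y\mapsto\psi(y)/r(n(x))-v(x)y$ on $[0,1/2]$. That maximizer is $\bar\Phi(v(x)^+r(n(x)))$. ∎

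### Proof of Theorem 1

The constant $A$ may increase from line to line. Condition on the history and relabel time so that $t_0=0$. In Steps 1 and 2 we also condition on $\xi_1',\xi_2,\dots,\xi_T$, so that only $\zeta=\zeta_1$ is random.

A *plan* is a deterministic sequence $\theta=(\tau_t,\ell_t)_{t\le T}$ with $\tau_t\in\mathcal H_t$. Every plan defines a trajectory as a function of $\zeta$. For this purpose we ignore the capacity constraint. Along the trajectory, define

$$D_t=(1-\ell_t)P\,\omega(q_t)g(n_t),\qquad W_1=\phi(\xi_1)D_1,\qquad W_t=D_t\quad(t\ge2).$$

These functions take values in $[0,L]$, where $L\ge1$ depends only on $P,\nu,b$. Put $\eta=(4L)^{-T}$ and

$$S_\theta(\zeta)=\sum_{t=1}^T\log\|W_t+\eta\|_s.$$

**Step 1: A bound for each fixed plan.** Regard each $W_t$ as a diagonal matrix. By (1), (2) and the chain rule,

$$\frac{\partial h_T(x)}{\partial\zeta(y)}=\frac{a\varepsilon}{P}\,\big[W_TKW_{T-1}K\cdots KW_1\big](x,y).$$

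The function $h_T$ is smooth in $\zeta$ with bounded first derivatives. Gaussian integration by parts gives

$$\mathbb E[\zeta(x)h_T(x)]=\sum_yC(x,y)\,\mathbb E\frac{\partial h_T(x)}{\partial\zeta(y)}.$$

Average over $x\sim\mu$ and use $0\le h_T\le1$. With the chain $(X_j)$ independent of $\zeta$, we obtain

$$1\ge\mathbb E\langle\zeta h_T\rangle=\frac{a\varepsilon}{P}\,\mathbb E\Big[C(X_1,X_T)\prod_{j=1}^TW_{T+1-j}(X_j)\Big].$$

The product lies in $[0,L^T]$. Since $C\ge-1$ and $\lambda\le1$, we have $C\ge\lambda^T-2\cdot\mathbf 1\{C<\lambda^T\}$. Hence

$$\lambda^T\,\mathbb E\prod_jW_{T+1-j}(X_j)\le\frac P{a\varepsilon}+2\delta L^T.$$

Adding $\eta$ to every factor increases the product by at most $T\eta(2L)^{T-1}\le1$. Apply the product-exponent condition for each fixed $\zeta$, and use $a\varepsilon\le1$ and $\lambda\le1$. This gives

$$\mathbb Ee^{S_\theta}\le\frac{P+1+2\delta L^T}{\lambda^Ta\varepsilon}.$$

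By Jensen's inequality,

$$\mathbb ES_\theta\le T\log\frac1\lambda+\log\frac1{a\varepsilon}+\log(P+1)+2\delta L^T.\tag{5}$$

**Step 2: Uniformity over plans.** Write $y_t=\tau_t/(1+\tau_t)\in[0,1]$, which preserves pseudo-dimension. Because Gaussian tails decay faster than any polynomial, both $q$ and $\omega(q)$ are Lipschitz functions of $(y,n)\in[0,1]\times[\nu/2,\nu+P]$. Define

$$\operatorname{dist}(\theta,\tilde\theta)=\max_{t\le T}\big(\|y_t-\tilde y_t\|_1+|\ell_t-\tilde\ell_t|\big).$$

Since $K$ is a contraction on $L^1(\mu)$, induction on $t$ gives

$$\|h_t-\tilde h_t\|_1+\|W_t-\tilde W_t\|_1\le A^t\big(\|\zeta-\tilde\zeta\|_1+\operatorname{dist}(\theta,\tilde\theta)\big).\tag{6}$$

On functions $f\ge\eta$, the derivative of $\log\|f\|_s$ in a direction $u$ is $\langle f^{s-1}u\rangle/\langle f^s\rangle$. Its absolute value is at most $\|u\|_1/\eta$. Therefore

$$|S_\theta(\zeta)-S_{\tilde\theta}(\tilde\zeta)|\le A^T\big(\|\zeta-\tilde\zeta\|_2+\operatorname{dist}(\theta,\tilde\theta)\big).$$

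By the dimension condition, $\zeta$ is the image of a standard Gaussian vector under a linear map into $L^2(\mu)$ of norm at most $N^{-1/2}$. Thus each $S_\theta$ is an $A^TN^{-1/2}$-Lipschitz function of that vector.

Take $\gamma=M/N$. The covering bound provides a $2\gamma$-net of plans of size at most $(30/\gamma)^{(M+1)T}$. Gaussian concentration then yields

$$\mathbb E\sup_\theta|S_\theta-\mathbb ES_\theta|\le A^T\Big(\gamma+\sqrt{T\gamma\log(30/\gamma)}\Big)\le A^T(M/N)^{1/3},\tag{7}$$

where $A$ is increased in the last step.

**Step 3: The realized plan.** The regulator's realized choices form a plan $\hat\theta$, and the realized trajectory is the trajectory of that plan. It satisfies the capacity constraint, so $\langle n_t\rangle\le n_*$.

The function $g(n)^{-1/2}$ is a multiple of $\sqrt{n(1+n^b)}$. As $b\le1$, this is the geometric mean of two increasing concave functions, so it is increasing and concave. Hence $\|1/g(n_t)\|_{1/2}\le1/g(n_*)$. Hölder's inequality with $1/p=1/s+2$ gives

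$$(1-\ell_t)P\|\omega(q_t)\|_p\le\|D_t\|_s\,\|1/g(n_t)\|_{1/2}.$$

For $s=p=0$ the same inequality holds, because $\|\cdot\|_0$ is multiplicative and at most $\|\cdot\|_{1/2}$. It follows that $\|W_t\|_s\ge\Lambda e^{-J_t}$ for $t\ge2$.

For $t=1$, replace $g(n_1)$ by $g(n_1)\phi(\xi_1)$ in Hölder's inequality. This gives $\|W_1\|_s\ge\Lambda e^{-J_1}/U$, where

$$U=\frac{g(n_*)}{g(\nu+P)}\,\|1/\phi(\xi_1)\|_{1/2}\ge1.$$

Thus $S_{\hat\theta}\ge T\log\Lambda-\sum_tJ_t-\log U$. By (5), the shortfall is at most

$$\log U+\log(P+1)+2\delta L^T+\sup_\theta|S_\theta-\mathbb ES_\theta|.$$

Now take expectations over all shocks in the window. Each $\xi_1(x)$ is standard normal, and $\mathbb E\,\phi(\xi_1(x))^{-1/2}=\int\phi^{1/2}<\infty$. Jensen's inequality gives $\mathbb E\log U\le A$. Together with (7), this proves (3).

Finally, divide time into consecutive windows of length $T$. Their shortfalls are bounded, because $J_t\ge0$. The strong law for bounded martingale differences turns (3) into (4). ∎

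## Appendix B: Proofs for Section 4

Constants in this appendix and the next do not depend on $d$ or $\varepsilon$.

### B.1. Preliminary Results

Let $\Pi_k$ be the orthogonal projection onto $V_k$. We use the following inequalities (O'Donnell 2014, Borell 1982).

- **Hypercontractivity.** We have $\|Kf\|_{1+\rho^{-2}}\le\|f\|_2$. For $v\in V_k$ we have $\|v\|_4\le3^{k/2}\|v\|_2$, and by duality $\|\Pi_kf\|_2\le3^{k/2}\|f\|_{4/3}$.
- **Reverse hypercontractivity.** If $f>0$, $u<u'<1$ and $\rho^2\le(1-u')/(1-u)$, then $\|Kf\|_u\ge\|f\|_{u'}$.

Put $\beta=\min\{1,(\rho^{-2}-1)/2\}$, so that $\|Kf\|_{2+2\beta}\le\|f\|_2$.

We also use a *continuity property* of $I$. If $\omega(q^*)\equiv w>0$, then $I(q)\to\log(\omega(\alpha)/w)$ as $\|q-q^*\|_1\to0$, uniformly in $d$. This holds because $\omega^p$ is uniformly continuous on $[0,1/2]$.

**Lemma 2.** *For each fixed $T$, the conditions of Theorem 1 hold with*
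$$a=a_{k+1},\qquad N=\binom d{k+1},\qquad\lambda=\rho^{k+1},\qquad s=\frac{1-\rho}{1+\rho},$$
*and $\delta\to0$ as $d\to\infty$. In particular, for regulators of complexity $M_d$ and all large $d$, the right side of (3) is at most $A+1$.*

*Proof.* Put $j=k+1$ and $\zeta_t=N^{-1/2}\sum_{|S|=j}Z_{t,S}x^S$. Orthonormality of the $x^S$ gives the dimension condition.

Let $Y$ be the coordinatewise product of $X_1$ and $X_T$. Its coordinates are independent with mean $\rho^{T-1}$, and $C(X_1,X_T)=N^{-1}\sum_{|S|=j}Y^S$. This variable has mean $\lambda^{T-1}>\lambda^T$. Terms with disjoint index sets are independent, so its variance is at most $j^2/d$. Chebyshev's inequality gives $\delta\to0$.

For the product exponent, set $F_{T+1}=1$ and $F_i=f_i\,KF_{i+1}$. Apply Hölder's inequality to $f_i=F_i\cdot(KF_{i+1})^{-1}$, with $\frac1s=\frac1{1-\rho}+\frac\rho{1-\rho}$, and then reverse hypercontractivity:

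$$\|F_i\|_{1-\rho}\ge\|f_i\|_s\,\|KF_{i+1}\|_{1-1/\rho}\ge\|f_i\|_s\,\|F_{i+1}\|_{1-\rho}.$$

Hence $\mathbb E\prod_if_i(X_i)=\langle F_1\rangle\ge\|F_1\|_{1-\rho}\ge\prod_i\|f_i\|_s$. Note that $s/(1+2s)=(1-\rho)/(3-\rho)$, the exponent in the definition of $I$. ∎

The next lemma supplies all of our positive results.

**Lemma 3.** *Fix $q_-,q_+\in(0,1/2)$, possibly equal, with $\omega(q_-)=\omega(q_+)=w$. There are $B,c>0$ with the following property. Let $q^*:\mathcal X\to\{q_-,q_+\}$ and $\Delta=\|Kq^*-\alpha\|_\infty$. Suppose that $n=n_*+PKf+e$ takes values in $[\nu/2,\nu+P]$, and that $\|f\|_2+\|e\|_\infty+\Delta\le c$. Then, for some $v\in V_k$, the thresholds*
$$\tau=\frac{\bar\Phi^{-1}(q^*)}{r(n_*)}\,(1+v)^+\tag{8}$$
*produce a profile $q=\bar\Phi(\tau r(n))$ with $\Pi_kq=\alpha$ and*
$$\|q-q^*\|_2\le\Big(\frac{w}{\omega(\alpha)}\Lambda_k+B\|f\|_2^\beta\Big)\|f\|_2+B\big(\|e\|_\infty+\Delta\big).$$
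*If $q^*\equiv\alpha$, then $q$ is the $k$-way parity solution.*

*Proof.* Put $u=n-n_*$ and $g_*=g(n_*)$. Under (8), write pointwise

$$q=q^*-wv+wg_*u+R(v,u).$$

For all real $v,v'$ and all $u$ in its bounded range,

$$|R(v,u)|\le B(v^2+u^2),\qquad|R(v,u)-R(v',u)|\le B(|v|+|v'|+|u|)\,|v-v'|.$$

These bounds follow from Taylor's theorem on $|v|\le1/2$. Elsewhere they hold because $q$ is bounded and Lipschitz in $v$.

For $v\in V_k$, the equation $\Pi_kq=\alpha$ is equivalent to $v=\Psi(v)$, where

$$\Psi(v)=g_*\Pi_ku+w^{-1}\big(\Pi_kR(v,u)+\Pi_kq^*-\alpha\big).$$

We have $\|\Pi_kq^*-\alpha\|_2\le\rho^{-k}\Delta$. Since $u$ is bounded, $\|\Psi(0)\|_2\le B(\|u\|_2+\Delta)$. Hölder's inequality and hypercontractivity give

$$\begin{aligned}\|\Psi(v)-\Psi(v')\|_2&\le B\|R(v,u)-R(v',u)\|_{4/3}\\&\le B\big(\|v\|_2+\|v'\|_2+\|u\|_2\big)\|v-v'\|_4\\&\le B\big(\|v\|_2+\|v'\|_2+\|u\|_2\big)\|v-v'\|_2.\end{aligned}$$

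For small $c$, the map $\Psi$ is therefore $\tfrac12$-Lipschitz on the ball of radius $2\|\Psi(0)\|_2$ in $V_k$, and it maps that ball into itself. It has a fixed point with $\|v\|_2\le B(\|u\|_2+\Delta)$. At this fixed point,

$$q-q^*=(\alpha-\Pi_kq^*)+(\mathrm{Id}-\Pi_k)\big(wg_*u+R(v,u)\big).$$

For the linear term, $\|(\mathrm{Id}-\Pi_k)u\|_2\le P\rho^{k+1}\|f\|_2+\|e\|_\infty$, and $Pwg_*\rho^{k+1}=\Lambda_kw/\omega(\alpha)$. For the remainder, $u^2\le B|u|^{1+\beta}$, so hypercontractivity gives

$$\|R(v,u)\|_2\le B\big(\|v\|_4^2+\|u\|_{2+2\beta}^{1+\beta}\big)\le B\big(\|f\|_2+\|e\|_\infty+\Delta\big)^{1+\beta}.$$

Combining these estimates proves the bound. The last claim follows from Lemma 1. ∎

### B.2. Main Proofs

**Proof of Theorem 2.** For (a), choose $T$ so that $(\log\frac1{a\varepsilon}+A+1)/T\le\kappa$ for all $d$. Apply (4) and Lemma 2, and recall that $I\ge0$.

For (b), we first choose a target profile. If $\Lambda_k<1$, take $q^*\equiv\alpha$ and $w=\omega(\alpha)$, so that $\Delta=0$. Otherwise, take $w=\omega(\alpha)e^{-\kappa/2}/\Lambda_k<\omega(\alpha)$. The equation $\omega(q)=w$ then has solutions $q_-<\alpha<q_+$. Draw the values $q^*(x)\in\{q_-,q_+\}$ independently with mean $\alpha$. Since $\sum_yK(x,y)^2=((1+\rho^2)/2)^d$, Hoeffding's inequality and a union bound give

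$$\Pr(\Delta>1/d)\le2^{d+1}\exp\Big(-2d^{-2}\big(2/(1+\rho^2)\big)^d\Big)\to0.$$

For large $d$, fix a realization with $\Delta\le1/d$. In both cases $\Gamma:=\Lambda_kw/\omega(\alpha)<1$.

The class (8) has pseudo-dimension at most $m_k$. The regulator applies Lemma 3 in each period, and $\Pi_kq_t=\alpha$ implies the capacity constraint. In period 1 we have $f=0$ and $\|e\|_\infty\le\varepsilon$. In later periods, $f=q_{t-1}-q^*$ and $\|e\|_\infty\le\varepsilon+P\Delta$.

Set $\varrho_0=0$ and $\varrho_t=\|q_t-q^*\|_2$. While $\varrho_{t-1}$ and $\varepsilon+\Delta$ are below a small constant,

$$\varrho_t\le\tfrac{1+\Gamma}2\,\varrho_{t-1}+B(\varepsilon+\Delta).$$

For small $\varepsilon+\Delta$, induction gives $\varrho_t\le2B(\varepsilon+\Delta)/(1-\Gamma)$ for all $t$. The continuity property of $I$ completes the proof. ∎

**Proof of Corollary 1.** With $z=\bar\Phi^{-1}(\alpha)$, the bound $\phi(z)\ge z\bar\Phi(z)$ gives $\omega(\alpha)/\alpha\ge z^2$. Hence $\Lambda_k\to\infty$ as $\alpha\to0$ with $P\alpha$ fixed. Take $\alpha<1/4$ with $\Lambda_k>1$.

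If every period of a window has $I(q_t)<\frac12\log\Lambda_k$, its shortfall is at least $\frac T2\log\Lambda_k-\log\frac1{a\varepsilon}$. By Lemma 2 and Markov's inequality, this has probability at most $\kappa$ once $T$, and then $d$, are large.

Otherwise, some period has $\|\omega(q_t)\|_p\le\omega(\alpha)\Lambda_k^{-1/2}$. By concavity, $\omega\ge\kappa\omega(\alpha)/2$ on $[\kappa\alpha,1/4]$. The share of the population with $q_t$ in this interval is therefore at most $(2\kappa^{-1}\Lambda_k^{-1/2})^p$. The share with $q_t>1/4$ is at most $4\alpha$. The sum is below $\kappa$ for small $\alpha$. ∎

**Proof of Theorem 3.** Part (a) is the induction in the proof of Theorem 2(b) with $q^*\equiv\alpha$, together with the last claim of Lemma 3.

For (b), we first show that $I$ is bounded under any parity system. By Lemma 1, $\tau=v^+$ and $\langle v(q-\alpha)\rangle=0$. Where $v<0$ we have $q=1/2>\alpha$, so $\langle\tau(q-\alpha)\rangle\ge0$. Since $r\ge1$,

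$$\alpha\langle\tau\rangle\le\langle\tau q\rangle\le\sup_{z\ge0}z\bar\Phi(z)\le1.$$

Let $\alpha'=(\alpha+1/2)/2$, and define $c_1>0$ by $\alpha/\alpha'=1-2c_1$. By Markov's inequality, $q>\alpha'$ on a share at most $1-2c_1$, and $\tau>1/(\alpha c_1)$ on a share at most $c_1$. On a share at least $c_1$, therefore,

$$\bar\Phi\big(r(\nu/2)/(\alpha c_1)\big)\le q\le\alpha'.$$

The function $\omega$ has a positive minimum on this interval. Hence $I(q_t)\le B_1$ for a constant $B_1$.

Put $\iota=\log\Lambda_k>0$. By Theorem 2(a), applied with complexity $M_d+1$, the long-run average of $I(q_t)$ is at least $3\iota/4$ for large $d$. The periods with $I(q_t)\ge\iota/2$ thus have lower density at least $\iota/(4B_1)$. By the continuity property, $\|q_t-\alpha\|_2\ge c_2$ in those periods, for a constant $c_2>0$.

It remains to pass from $q_t$ to $Kq_{t-1}$. The profile $q\equiv\alpha$ is feasible and $\psi''\le-2$, so

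$$0\le\Big\langle\frac{\psi(q_t)-\psi(\alpha)}{r(n_t)}\Big\rangle\le\psi'(\alpha)\Big\langle(q_t-\alpha)\Big(\frac1{r(n_t)}-\frac1{r(n_*)}\Big)\Big\rangle-\frac{\|q_t-\alpha\|_2^2}{r(\nu/2)}.$$

Here we used $\langle q_t-\alpha\rangle=0$. Since $1/r$ is Lipschitz on $[\nu/2,\nu+P]$, for $t\ge2$ we get

$$\|q_t-\alpha\|_2^2\le B\big(\|Kq_{t-1}-\alpha\|_1+\varepsilon\big).$$

For small $\varepsilon$, each of the periods above is therefore preceded by a period with $\|Kq_{t-1}-\alpha\|_1\ge c_2^2/(2B)$. ∎

**Proof of Theorem 4.** (a) A complete lottery sets $h\equiv\alpha$, so it suffices to treat one cycle of length $T=\lfloor(1-\kappa)T_\varepsilon\rfloor$. Let $\varrho_t=\|h_t-\alpha\|_2$, with $\varrho_0=0$. While $\varrho_{t-1}\le\varepsilon^{\kappa/2}$, Lemma 3 gives

$$\varrho_t\le\Gamma\varrho_{t-1}+B\varepsilon,\qquad\Gamma=\Lambda_k+B\varepsilon^{\beta\kappa/2}.$$

For small $\varepsilon$ we have $\Gamma^T\le2\Lambda_k^T\le2\varepsilon^{\kappa-1}$. By induction, $\varrho_t\le2B\varepsilon^\kappa/(\Lambda_k-1)\le\varepsilon^{\kappa/2}$ throughout the cycle.

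(b) Fix a small $\gamma>0$ and let $T=\lceil(1+3\gamma)T_\varepsilon\rceil$. By the continuity property, choose $c$ so that

$$\|q-\alpha\|_1\le c/\gamma\quad\Longrightarrow\quad I(q)\le\frac{\gamma\log\Lambda_k}{1+3\gamma}.$$

Consider a window of length $T$ in which $\sum_t\ell_t\le1-\gamma$. Then $\prod_t(1-\ell_t)\ge\gamma$. Also $\|q_t-\alpha\|_1=\|h_t-\alpha\|_1/(1-\ell_t)\le c/\gamma$ in each period. For small $\varepsilon$, the shortfall of this window is at least

$$2\gamma\log\frac1\varepsilon-\log\frac1{a\gamma}\ge\gamma\log\frac1\varepsilon.$$

By Lemma 2 and Markov's inequality, for small $\varepsilon$ and large $d$ such a window has conditional probability at most $(A+1)/(\gamma\log(1/\varepsilon))\le\gamma$.

By the martingale strong law, the long-run fraction of windows with $\sum_t\ell_t>1-\gamma$ is at least $1-\gamma$. The long-run average of $\ell_t$ is thus at least $(1-\gamma)^2/T$. This exceeds $(1-\kappa)/T_\varepsilon$ when $\gamma$, and then $\varepsilon$, are small.

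(c) Put $\iota=\log((1-\bar\ell)\Lambda_k)>0$. Choose $c$ so that $\|q-\alpha\|_1\le c/(1-\bar\ell)$ implies $I(q)\le\iota/2$. A regulator as in the statement would have $J_t\le\log\Lambda_k-\iota/2$ in every period. This contradicts (4) and Lemma 2 once $T$, and then $d$, are large. ∎

## Appendix C: Proof for Section 5

### Proof of Theorem 5

We combine the standard invariant-cone argument from hyperbolic dynamics with the net of plans from Appendix A. Take $\zeta$, $a$ and $N$ as in Lemma 2, so that $N\|\zeta\|_2^2$ is chi-squared with $N$ degrees of freedom.

Relabel time so that $t_0=0$. We may assume that $\|h_0-\alpha\|_1\le c$. Condition on $\xi_1',\xi_2,\dots,\xi_T$, and suppose that $\|\xi_1'\|_2\le2$. By Markov's inequality, this has probability at least $3/4$.

For a lottery-free plan $\theta$, let $\mathcal A_\theta$ be the set of values of $\zeta$ with $\|\zeta\|_2\le2$ whose trajectory satisfies $\|q_t-\alpha\|_1\le2c$ for $1\le t\le T$.

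**Claim 1.** *For $c$ small and $B$ large, $\mathcal A_\theta$ has $L^2$-diameter at most $1/2$.*

*Proof of Claim 1.* Suppose that $\zeta,\tilde\zeta\in\mathcal A_\theta$ and $\|\zeta-\tilde\zeta\|_2>1/2$. Put $u_t=q_t-\tilde q_t$. By the mean value theorem, $u_t=\bar D_t(n_t-\tilde n_t)/P$, where $\bar D_t(x)\in[0,L]$ is the value of $P\omega(q)g(n)$ at an intermediate point.

Both trajectories satisfy $\|q_t-\alpha\|_1\le2c$ and $\|n_t-n_*\|_1\le(2P+1)c$. By uniform continuity, $\|\bar D_t-\Lambda\|_m\to0$ as $c\to0$ for every fixed finite $m$. The convergence is uniform in $t$, $d$ and $\theta$.

*The first period.* We have $u_1=(\varepsilon/P)\bar D_1(\Phi(\xi_1)-\Phi(\tilde\xi_1))$. Thus $\|u_1\|_2\le L\varepsilon/P$, and $u_1(\zeta-\tilde\zeta)\ge0$ pointwise. We use three facts.

- By hypercontractivity and the Paley–Zygmund inequality, $|\zeta-\tilde\zeta|\ge1/4$ on a set of measure at least $3c_1:=\frac9{16}9^{-(k+1)}$.
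- Since $\|\xi_1\|_2,\|\tilde\xi_1\|_2\le4$, there is a constant $R_0$ such that $|\xi_1|,|\tilde\xi_1|\le R_0$ outside a set of measure $c_1$.
- For small $c$, we have $\bar D_1\ge\Lambda/2$ outside a set of measure $c_1$.

On a set of measure at least $c_1$, therefore, $u_1(\zeta-\tilde\zeta)\ge\varepsilon\Lambda a\phi(R_0)/(32P)$. Since $\zeta-\tilde\zeta\in V_{k+1}$ has norm at most 4,

$$\|\Pi_{k+1}u_1\|_2\ge\tfrac14\langle u_1(\zeta-\tilde\zeta)\rangle\ge c_2\varepsilon,$$

where $c_2>0$ does not depend on $c$.

*Later periods.* Write $x_t=\|\Pi_{k+1}u_t\|_2$ and $y_t=\|(\mathrm{Id}-\Pi_{k+1})u_t\|_2$. Then $y_1\le R_1x_1$ with $R_1=L/(Pc_2)$. For $t\ge2$,

$$u_t=\Lambda Ku_{t-1}+(\bar D_t-\Lambda)Ku_{t-1}.$$

By Hölder's inequality and hypercontractivity, the last term has $L^2$ norm at most

$$\|\bar D_t-\Lambda\|_{2+2/\beta}\,\|Ku_{t-1}\|_{2+2\beta}\le\gamma\|u_{t-1}\|_2,$$

where $\gamma\to0$ as $c\to0$. If $y_{t-1}\le R_1x_{t-1}$, it follows that

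$$x_t\ge\big(\Lambda_k-\gamma(1+R_1)\big)x_{t-1},\qquad y_t\le\big(\rho\Lambda_kR_1+\gamma(1+R_1)\big)x_{t-1}.$$

For small $\gamma$, these imply $y_t\le R_1x_t$ and $x_t\ge\frac{1+\Lambda_k}2x_{t-1}$. By induction,

$$\|u_T\|_2\ge c_2\varepsilon\Big(\frac{1+\Lambda_k}2\Big)^{T-1}.$$

The right side exceeds 1 when $B$ is large, which contradicts $|u_T|\le1$. □

By Claim 1, each $\mathcal A_\theta$ lies in a ball of radius $1/2$. Among balls of a given radius, the centered one has the largest Gaussian measure. The chi-squared Chernoff bounds therefore give

$$\Pr(\zeta\in\mathcal A_\theta)\le\Pr(\chi^2_N\le N/4)\le e^{-N/4},\qquad\Pr(\|\zeta\|_2>2)\le e^{-N/2}.$$

Take a net of lottery-free plans with mesh $cA^{-T}$, where $A\ge1$ is the constant in (6). If the realized trajectory stays within $c$ of equality and $\|\zeta\|_2\le2$, then (6) shows that $\zeta\in\mathcal A_\theta$ for some $\theta$ in the net. The logarithm of the size of the net is at most

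$$MT\log(30A^T/c)\le MT^2\log(30A/c)\le cN\log(30A/c)\le N/8$$

for small $c$. The probability in the theorem is thus at most $\frac14+e^{-N/2}+e^{-N/8}$. Since $N\ge MT^2/c\ge1/c$, this is at most $1/2$ for small $c$. ∎
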